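# A Threshold at $n^2$ Exponential Cones for Conic Relaxations of the Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekaran and Shah showed that a conic geometric program with $n^2$ exponential constraints maximizes the permanent over a convex set of nonnegative $n\times n$ matrices to within a factor $n^n/n!$. We prove that saving even one of these constraints has an exponential cost. Consider a conic relaxation that approximates the permanent on all nonnegative matrices within some finite factor, which may depend arbitrarily on $n\ge 7$. If it is built from $k$ exponential cones, $p$ three-dimensional power cones and a linear matrix inequality of order $m$, then

$$m+3p+3k\ \ge\ \Big(1-\frac{k}{n^2}\Big)\binom{n}{\lceil n/3\rceil}.$$

For factors of at least $n^n/n!$, this is tight up to a polynomial in $n$ for every $k<n^2$. With semidefinite and exponential cones only, the least order $m$ is therefore $0$ at $k=n^2$ and $(27/4)^{n/3+o(n)}$ at $k=n^2-1$. The lower bound persists for arbitrary convex cones definable in the real exponential field, provided that a cone of dimension $d>3$ is counted $d$ times in $k$. Formulations that are valid only on a bounded range of matrix entries are not covered.

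## 1 Introduction

A conic geometric program (CGP) combines conic constraints, such as linear matrix inequalities (LMIs), with upper bounds on the sum of an exponential and an affine function. Chandrasekaran and Shah [CS13, CS17] introduced these programs and their relative entropy duals, and described several problems that they solve and that semidefinite programs (SDPs) appear not to. For entropy optimization the reason is clear, since the sets involved are not semialgebraic.

That reason does not apply to their first application, permanent maximization. There the permanent is replaced by Gurvits's *capacity*, which is a semialgebraic function and whose superlevel sets do have semidefinite representations. Moreover, the capacity is only an approximation, and a different approximation might be cheaper to represent.

**Motivation.** The formulation in [CS13, Proposition 7] has one exponential constraint for each matrix entry. We ask whether it can be improved in any of three ways.

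1. **No exponential constraints.** Does an SDP of moderate size suffice, if a much worse approximation factor is accepted?
2. **Fewer exponential constraints.** The formulation has only $2n$ scaling variables. Can $O(n)$ exponential constraints, or even $n^2-1$, suffice with the help of LMIs and power cones?
3. **Other cones.** Can a low-dimensional cone of some other kind take over the role of the exponential constraints?

**A threshold.** Call a set of nonnegative matrices a *relaxation of the permanent* if it contains $\{\mathrm{perm}\ge1\}$ and is contained in $\{\mathrm{perm}\ge c\}$ for some $c>0$. Put

$$N_n=\binom{n}{\lceil n/3\rceil}=\Theta\big(n^{-1/2}(27/4)^{n/3}\big),\qquad (27/4)^{1/3}=1.8898\ldots$$

Suppose that $n\ge7$ and that a relaxation is represented by an LMI of order $m$, by $p$ power cones, by $k$ cones of dimension at most three, and by further cones of total dimension $D$. The cones counted by $k$ and $D$ can be any closed convex cones definable in the real exponential field. Our main result, Theorem 5, is that

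$$m+3p+3k+D\ \ge\ \Big(1-\frac{k+D}{n^2}\Big)N_n .$$

The bound does not depend on $c$. Theorem 7 gives an exact semidefinite representation of $\{\mathrm{cap}\ge1\}$ that matches it up to a polynomial factor. Table 1 summarizes the outcome.

| Exponential cones allowed | Lower bound on $m$ | Upper bound on $m$ |
|---|---|---|
| $k=0$ | $N_n$ | $3n^2N_n$ |
| $0<k<n^2$ | $(1-k/n^2)N_n-3k$ | $3n^2N_n$ |
| $k=n^2$ | $0$ | $0$ |

*Table 1. The order of the LMI in a relaxation of the permanent built from semidefinite and exponential cones, for $n\ge7$. The lower bounds hold for every $c>0$. The upper bounds are attained with $c=n!/n^n$.*

The theorem concerns one formulation that serves all nonnegative matrices, as that of [CS13] does. Its proof uses matrices whose entries have arbitrarily large ratios. On a prescribed bounded range, exponential cones have small second-order approximations [FSP19, YX21].

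**Idea of the proof.** The permanent is invariant under row and column scalings of product one, but a representation need not be. We restore the symmetry by taking a limit of the representation as the scaling goes to infinity. For each permutation, the limit yields a certificate of an arithmetic–geometric mean inequality in terms of exponential polynomials. A maximum principle then gives a dichotomy. Either the certificate uses an exponent that is compatible with exponentially few permutations, or it involves every row in a cone that is neither semidefinite nor a power cone. Averaging over permutations gives the bound.

**Paper outline.** Section 2 defines representations and constructs the limit. Section 3 derives the certificates and the maximum principle. Section 4 proves the lower and upper bounds and compares them with earlier work. Section 5 lists open questions.

**Notational convention.** We write $[n]=\{1,\dots,n\}$, and $K^\star$ for the dual of a cone $K$. Let

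$$H=\Big\{t=(t_1,\dots,t_n;\bar t_1,\dots,\bar t_n)\in\mathbb R^{2n}\ \Big|\ \sum_i t_i=\sum_j\bar t_j=0\Big\},\qquad \Lambda=H\cap\mathbb Z^{2n}.$$

We call the $t_i$ row coordinates and the $\bar t_j$ column coordinates. The vector $v_{ij}\in H$ is defined by $\langle v_{ij},t\rangle=t_i+\bar t_j$. Its row coordinates equal $-1/n$, except for the $i$th, which is $1-1/n$. The matrix $Z(t)$ has entries $e^{\langle v_{ij},t\rangle}$.

An *exponential polynomial* is a finite sum $\sum_\beta P_\beta(t)e^{\langle\beta,t\rangle}$ with distinct $\beta\in H$ and real, possibly vector-valued, polynomials $P_\beta$. The *coefficients* $P_\beta$ are determined by the values of the sum on $\Lambda$. The *exponents* are the $\beta$ with $P_\beta\ne0$.

## 2 Definitions, Duality, and Limits at Infinity

### 2.1 What is a representation?

The exponential cone and the power cones, for real $0<\omega<1$, are

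$$K_{\exp}=\mathrm{cl}\{(x,y,z)\mid y>0,\ ye^{x/y}\le z\},\qquad K_\omega=\{(x,y,z)\mid x,y\ge0,\ x^\omega y^{1-\omega}\ge|z|\}.$$

Each exponential/affine constraint of a CGP, and each relative entropy term of its dual, is modeled by one copy of $K_{\exp}$.

A set or map is *tame* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic sets and the cones above are tame. This structure is o-minimal by Wilkie's theorem [Wil96]. We use two standard consequences [vdD98, Chapters 3 and 6].

- **(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals. In a tame family of such sets, the number of components is bounded.
- **(T2)** A tame family of nonempty sets has a tame selection.

**Definition 1.** A *representation of type $(m,p,k,D)$* of a set $S$ is a description

$$S=\{x\mid \exists y:\ (x,y)\in L,\ \mathcal A(x,y)\in K\},$$

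where $L$ is an affine subspace and $\mathcal A$ is an affine map. The cone $K$ is the product of:

- the cone of positive semidefinite matrices of order $m$;
- $p$ power cones;
- $k$ tame closed convex cones of dimension at most three;
- further tame closed convex cones whose dimensions sum to $D$.

The *size* of the representation is $m+3p+3k+D$.

Linear inequalities, second-order cone constraints and several LMIs can all be placed in one block-diagonal LMI. Equations and auxiliary variables are free, and coefficients are arbitrary real numbers.

### 2.2 Duality

The following lemma is the duality step in the factorization theorems of [Yan91, GPT13].

**Lemma 1.** *Any representation of a nonempty set $S$ can be modified, without increasing its size or $k$ or $D$, so that the following holds. An affine function $\ell$ is nonnegative on $S$ if and only if there are $b\in K^\star$ and $\mu\ge0$ with*

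$$\ell(x)=\langle b,\mathcal A(x,y)\rangle+\mu\qquad\text{for all }(x,y)\in L.$$

*Proof.* Replace $K$ by its smallest face containing $\mathcal A(L)\cap K$, viewed in its own linear span. Intersect $L$ with the preimage of that span.

A face of a product is a product of faces. A face of a semidefinite cone is a semidefinite cone of no larger order. A proper face of a power cone is $\{0\}$ or a ray, which we move into the LMI. A face of a tame cone $K'$ is tame, because it equals $\{x\in K'\mid\exists\lambda>0:\lambda a-x\in K'\}$ for any $a$ in its relative interior.

Now $\mathcal A(L)$ meets the interior of $K$, and the claim is conic duality under strict feasibility [BN01]. ∎

### 2.3 Limits at infinity

Fix a basis $\tau_1,\dots,\tau_d$ of the lattice $\Lambda$, where $d=2n-2$. Call a tame set $U\subseteq H$ *large* if

$$(\forall^\infty x_1)(\forall^\infty x_2)\cdots(\forall^\infty x_d)\quad x_1\tau_1+\dots+x_d\tau_d\in U,$$

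where $\forall^\infty$ means "for all sufficiently large". By (T1), negation commutes with each of these quantifiers. Hence exactly one of $U$ and $H\setminus U$ is large. Large sets are nonempty, and they are closed under finite intersections and translations. This invariant ultrafilter is a standard object in o-minimal model theory; see [CP12].

For a tame function $\varphi$ on $H$, write $\operatorname{Lim}_s\varphi(s)=\lambda$ if $\{s:|\varphi(s)-\lambda|<\epsilon\}$ is large for every $\epsilon>0$. Every bounded tame function has a limit, namely $\sup\{\lambda\mid\{\varphi>\lambda\}\text{ is large}\}$. Limits respect sums, products and weak inequalities, and

$$\operatorname{Lim}_s\varphi(s+t)=\operatorname{Lim}_s\varphi(s)\qquad(t\in H).\tag{1}$$

Limits of vectors are taken coordinatewise.

The next lemma combines this construction with the classical description of finite-dimensional translation-invariant function spaces [AK64].

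**Lemma 2.** *Let $\Phi:H\to\mathbb R^{q\times u}$ be tame. Let $\mathcal W(\Phi)$ consist of the functions $g:\Lambda\to\mathbb R^q$ for which some tame $w:H\to\mathbb R^u$ satisfies*

$$g(t)=\operatorname{Lim}_s\Phi(s+t)w(s)\qquad\text{for all }t\in\Lambda .$$

*There are a set $E(\Phi)\subset H$ and positive integers $\nu_\alpha$, $\alpha\in E(\Phi)$, with $\sum_\alpha\nu_\alpha\le u$, such that every $g\in\mathcal W(\Phi)$ has the form*

$$g(t)=\sum_{\alpha\in E(\Phi)}P_\alpha(t)e^{\langle\alpha,t\rangle},\qquad \deg P_\alpha<\nu_\alpha .$$

*Proof.* The set $\mathcal W=\mathcal W(\Phi)$ is a vector space. Take $u+1$ of its elements, and $u+1$ evaluations of a coordinate at a lattice point. The resulting square matrix is a limit of matrices that factor through $\mathbb R^u$, so it is singular. Hence $\dim\mathcal W\le u$.

For $\tau\in\Lambda$, equation (1) gives $g(t+\tau)=\operatorname{Lim}_s\Phi(s+t)w(s-\tau)$. Thus the shifts by $\tau_1,\dots,\tau_d$ are commuting invertible operators on $\mathcal W$.

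We claim that their eigenvalues are positive real numbers. Otherwise the shift by some $\tau_j$ has an eigenvalue $\lambda\notin(0,\infty)$, with a complex eigenfunction $g$. After shifting and scaling $g$, some coordinate satisfies $g_i(0)=1$. Then $\operatorname{Re}g\in\mathcal W$, and the sequence

$$\operatorname{Re}g_i(N\tau_j)=\operatorname{Re}\lambda^N,\qquad N=0,1,2,\dots,$$

takes each strict sign infinitely often. Any finite number of these sign alternations is inherited by $x\mapsto[\Phi(s+x\tau_j)w(s)]_i$ for a suitable $s$, where $w$ defines $\operatorname{Re}g$. This contradicts the uniform bound in (T1).

Consequently $\mathcal W$ is a direct sum of joint generalized eigenspaces, for characters $e^{\langle\alpha,\cdot\rangle}$ with $\alpha\in H$. Let $\nu_\alpha$ be their dimensions. A product of $\nu$ commuting nilpotent operators on a $\nu$-dimensional space is zero. So if $g$ belongs to the summand of $\alpha$, all finite differences of order $\nu_\alpha$ of $e^{-\langle\alpha,t\rangle}g(t)$ vanish. That function is therefore a polynomial of degree less than $\nu_\alpha$. ∎

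## 3 The Structure of Relaxations of the Permanent

From here on we assume $n\ge7$.

### 3.1 Relaxations and the capacity

**Definition 2.** A set $S\subseteq\mathbb R^{n\times n}_+$ is a *relaxation of the permanent* if, for some $c>0$,

$$\{M\ge0\mid\mathrm{perm}(M)\ge1\}\ \subseteq\ S\ \subseteq\ \{M\ge0\mid\mathrm{perm}(M)\ge c\}.$$

The capacity of $M\ge0$ is $\mathrm{cap}(M)=\inf\{\prod_i(My)_i\mid y>0,\ \prod_jy_j=1\}$. It satisfies

$$\tfrac{n!}{n^n}\,\mathrm{cap}(M)\le\mathrm{perm}(M)\le\mathrm{cap}(M)$$

[LSW00, Gur08]. Hence $S_{\rm cap}=\{M\ge0\mid\mathrm{cap}(M)\ge1\}$ is a relaxation with $c=n!/n^n$.

We need two other formulas for the capacity:

$$\mathrm{cap}(M)^{1/n}=\frac1n\inf_{t\in H}\langle M,Z(t)\rangle,\qquad \log\mathrm{cap}(M)=\max_{P}\sum_{i,j}P_{ij}\log\frac{M_{ij}}{P_{ij}}.\tag{2}$$

The maximum is over doubly stochastic $P$. The first formula follows from the arithmetic–geometric mean inequality. For the second, see [SV17, Theorem 2.1] and [CS17].

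By the second formula, $M\in S_{\rm cap}$ if and only if there are matrices $P$ and $W$ such that the rows and columns of $P$ sum to one, $\sum_{i,j}W_{ij}=0$, and $(W_{ij},P_{ij},M_{ij})\in K_{\exp}$ for all $i,j$. This is a representation of type $(0,0,n^2,0)$.

### 3.2 Certificates by exponential polynomials

For a permutation $\sigma$ of $[n]$, let

$$H_\sigma=\{\beta\in H\mid\beta_i=\bar\beta_{\sigma(i)}\text{ for all }i\}.$$

This subspace contains the vectors $v_{i\sigma(i)}$.

Call a scalar exponential polynomial *simple* if it has at most one exponent, or if it has at most three exponents and constant coefficients. Otherwise call it *critical*. The basic critical example is $e^{\langle\delta,t\rangle}-1-\langle\delta,t\rangle$ with $\delta\ne0$.

Scheiderer [Sch18] obstructed semidefinite representations by passing from their sum-of-squares certificates to initial forms. Bodirsky, Kummer and Thom [BKT22, Theorem 3.15] showed that a cone of nonnegative polynomials with given support has such a representation exactly when its members become sums of squares after a common substitution $x_i\mapsto x_i^e$. The next proposition is in the same spirit. It also keeps track of size, tolerates approximation, and admits transcendental cones.

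**Proposition 3.** *Let $S$ be a relaxation of the permanent with a representation as in Lemma 1. Denote the factors of $K$ other than the semidefinite one by $K_l$, $l\ge1$. There are $c_0>0$ and sets $E_0,E_l\subset H$, with $|E_0|\le m$ and $|E_l|\le\dim K_l$, such that for every $\sigma$ there is an identity*

$$\sum_{i=1}^ne^{\langle v_{i\sigma(i)},t\rangle}-c_0=\sum_{j=1}^m\|g_j(t)\|^2+\sum_lT_l(t)\qquad(t\in\Lambda)\tag{3}$$

*with the following properties.*

1. *Each $g_j$ is a vector-valued exponential polynomial with exponents in $\frac12E_0\cap H_\sigma$.*
2. *Each $T_l$ is an exponential polynomial with exponents in $E_l\cap H_\sigma$, and $T_l\ge0$ on $\Lambda$.*
3. *If $\dim K_l\le3$ and $T_l$ is critical, then $|E_l|=2$.*
4. *If $K_l$ is a power cone, then $T_l$ is simple.*

*Proof.* **Factorization.** Let $M(\sigma,s)$ have entries $1/Z(s)_{i\sigma(i)}$ in the positions $(i,\sigma(i))$, and zeros elsewhere. Its permanent is one, so it belongs to $S$.

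Put $h(s)=\inf_{M\in S}\langle M,Z(s)\rangle$. This function is tame, and $h(s)\le\langle M(\sigma,s),Z(s)\rangle=n$. Multiplying $M$ entrywise by $Z(s)$ preserves the permanent, and the permanent is at most the product of the row sums. Hence

$$\mathrm{perm}(M)\le\big(\langle M,Z(s)\rangle/n\big)^n,$$

and so $h(s)\ge nc^{1/n}$. Set $c_0=\operatorname{Lim}_sh(s)>0$.

Apply Lemma 1 to $\ell(M)=\langle M,Z(s)\rangle-h(s)$. Here $\mu=0$, since the infimum of $\ell$ on $S$ is zero. By (T2), the multiplier $b(s)\in K^\star$ can be chosen to depend tamely on $s$. It does not depend on $\sigma$. Likewise, choose $y$ tamely so that $(M(\sigma,s),y)\in L$ and $a(s)=\mathcal A(M(\sigma,s),y)\in K$. Then

$$\sum_ie^{\langle v_{i\sigma(i)},t\rangle}-h(s+t)=\langle a(s),b(s+t)\rangle .\tag{4}$$

**Passing to the limit.** Let $A,B$ be the semidefinite components of $a,b$, and let $a_l,b_l$ be the other components. Put $R(s)=B(s)^{1/2}$, and let $w_1(s),\dots,w_m(s)$ be the columns of $A(s)^{1/2}$. The right side of (4) equals

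$$\sum_j\|R(s+t)w_j(s)\|^2+\sum_l\langle a_l(s),b_l(s+t)\rangle .$$

Every summand is nonnegative, so for fixed $t$ every summand is bounded in $s$. The limits

$$g_j(t)=\operatorname{Lim}_sR(s+t)w_j(s),\qquad T_l(t)=\operatorname{Lim}_s\langle a_l(s),b_l(s+t)\rangle$$

therefore exist. They satisfy (3) by (1), and $T_l\ge0$.

Apply Lemma 2 to $R$ and to the row vectors $b_l^\top$, and set $E_0=2E(R)$ and $E_l=E(b_l^\top)$. These sets do not depend on $\sigma$. If $\dim K_l\le3$ and $|E_l|=3$, then all $\nu_\alpha$ equal one, so $T_l$ has constant coefficients. This proves property 3.

**The exponents lie in $H_\sigma$.** The orthogonal complement of $H_\sigma$ in $H$ is spanned by lattice vectors $\theta$. The left side of (3) is constant on each line $t+\mathbb Z\theta$, so every $g_j$ and $T_l$ is bounded on each such line.

Suppose that one of them has an exponent with $\langle\beta,\theta\rangle\ne0$. After changing the sign of $\theta$ if necessary, the largest value $\gamma$ of $\langle\beta,\theta\rangle$ over its exponents is positive. Let $G$ be the sum of its terms with $\langle\beta,\theta\rangle=\gamma$, and choose $t\in\Lambda$ with $G(t)\ne0$. Then $e^{-\gamma N}G(t+N\theta)$ is a nonzero polynomial in $N$, which contradicts boundedness. This completes properties 1 and 2.

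**Power cones.** Let $K_l=K_\omega$. Its dual consists of the vectors $(\omega z_1,(1-\omega)z_2,z_3)$ with $z\in K_\omega$. Write $b_l(s+t)$ in this form, and put

$$u=a_l(s),\qquad X=u_1z_1,\qquad Y=u_2z_2,\qquad \hat u=u_1^\omega u_2^{1-\omega},\qquad \hat z=z_1^\omega z_2^{1-\omega}.$$

Then

$$\langle a_l(s),b_l(s+t)\rangle=\big[\omega X+(1-\omega)Y-X^\omega Y^{1-\omega}\big]+\tfrac12(\hat u+u_3)(\hat z+z_3)+\tfrac12(\hat u-u_3)(\hat z-z_3).$$

The ratio of the bracket to $(\sqrt X-\sqrt Y)^2$ is homogeneous of degree zero. It extends to a positive continuous function on $\mathbb R^2_+\setminus\{0\}$, with value $2\omega(1-\omega)$ on the diagonal. Thus the whole expression is within constant factors of the sum of the squares of

$$\sqrt{u_1}\sqrt{z_1}-\sqrt{u_2}\sqrt{z_2},\qquad \sqrt{\hat u+u_3}\,\sqrt{\hat z+z_3},\qquad \sqrt{\hat u-u_3}\,\sqrt{\hat z-z_3}.$$

Each of these is bounded in $s$ and has the form $\Phi(s+t)w(s)$ with $\Phi,w$ tame. By Lemma 2, $T_l$ is within constant factors of a sum of squares of exponential polynomials. Along a ray $t=N\theta$, such a sum either vanishes or is asymptotic to $\kappa N^{2j}e^{\gamma N}$, with $\kappa>0$ and $j$ an integer.

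If $T_l$ were critical, the degree bounds of Lemma 2 would give

$$T_l=Pe^{\langle\beta,\cdot\rangle}+P'e^{\langle\beta',\cdot\rangle},\qquad \beta\ne\beta',\quad\deg P=1,\quad P'\text{ constant}.$$

Choose $\theta\in\Lambda$ with $\langle\beta'-\beta,\theta\rangle<0$ at which the linear part of $P$ is nonzero. Then $T_l(N\theta)\sim\kappa Ne^{N\langle\beta,\theta\rangle}$ with $\kappa\ne0$. The power of $N$ is odd, a contradiction. ∎

### 3.3 A maximum principle

Call $\beta\in H$ *sparse* if more than $2n/3$ of its row coordinates share a common value $\psi(\beta)$. Otherwise call it *dense*. For sparse $\beta$, the set of *exceptional rows*

$$X(\beta)=\{i\mid\beta_i\ne\psi(\beta)\}$$

has fewer than $n/3$ elements. Hence any three sparse vectors have a row that is exceptional for none of them. The vectors $0$ and $v_{ij}$ are sparse, with $\psi(0)=0$ and $\psi(v_{ij})=-1/n$.

Given an identity (3), let $\Gamma_\sigma$ consist of the exponents of the $T_l$ together with the doubles of the exponents of the $g_j$. If all exponents of $T_l$ are sparse, define

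$$Y(T_l)=\{i\mid \beta_i-\psi(\beta)\text{ is not constant as }\beta\text{ ranges over the exponents of }T_l\}.$$

The treatment of the squares in the next proof follows the extreme-point reasoning behind Reznick's mediated sets [Rez89].

**Proposition 4.** *If every element of $\Gamma_\sigma$ is sparse, then the sets $Y(T_l)$ of the critical terms $T_l$ cover $[n]$.*

*Proof.* Suppose that a row $i_0$ lies in none of these sets. Choose $\beta^*\in\Gamma_\sigma\cup\{0\}$ to maximize $\psi$ and, subject to that, the Euclidean norm. Since $\psi(\beta^*)\ge0$, the vector $\beta^*$ is not one of the $v_{ij}$. Its coefficient on the left of (3) is therefore $-c_0$ if $\beta^*=0$, and zero otherwise.

We use the following observation.

> $(*)$ Let $\beta^*\in F\subseteq\Gamma_\sigma\cup\{0\}$, and suppose that $\beta_i-\psi(\beta)$ is constant on $F$ for some row $i$. Then for all small $\epsilon>0$, the vector $\beta^*$ is the unique maximizer on $F$ of the linear functional $\beta\mapsto\beta_i+\epsilon\langle\beta^*,\beta\rangle$.

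Indeed, $\beta_i$ is largest on $F$ exactly where $\psi(\beta)=\psi(\beta^*)$. Any such $\beta\ne\beta^*$ has $\|\beta\|\le\|\beta^*\|$, and hence $\langle\beta^*,\beta\rangle<\|\beta^*\|^2$. Note that $(*)$ applies to every such $F$ with at most three elements, by taking a row that is exceptional for none of them.

We now examine the contributions to the coefficient of $\beta^*$ on the right of (3).

*Squares.* Suppose that $\alpha+\alpha'=\beta^*$ for exponents $\alpha,\alpha'$ of $g_j$. Then $\beta^*$ is the midpoint of $2\alpha$ and $2\alpha'$. Applying $(*)$ to $\{2\alpha,2\alpha',\beta^*\}$ forces $\alpha=\alpha'$. So $\|g_j\|^2$ contributes the squared norm of the coefficient of $\beta^*/2$ in $g_j$.

*Other terms.* Let $\beta^*$ be an exponent of $T_l$, with coefficient $P_l$. Consider the set $C_l$ of those $\theta\in H$ for which $\beta^*$ is the unique maximizer of $\langle\cdot,\theta\rangle$ among the exponents of $T_l$. This is an open cone. Suppose that $\theta\in C_l\cap\Lambda$ and that the top-degree homogeneous part of $P_l$ is nonzero at $\theta$. Then

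$$T_l(N\theta)\sim P_l(N\theta)e^{N\langle\beta^*,\theta\rangle}.$$

Since $T_l\ge0$, it follows that $P_l(N\theta)>0$ for all large $N$.

If $T_l$ has constant coefficients and at most three exponents, then $C_l\ne\emptyset$ by $(*)$. Hence $P_l$ is a positive constant.

Every remaining $T_l$ is critical or has a single exponent. To all of these, $(*)$ applies with the same row $i_0$, so their cones $C_l$ have a nonempty open intersection. Choose $\theta\in\Lambda$ in this intersection such that the top-degree parts of all nonzero contributions, including those of the squares, are nonzero at $\theta$.

Every nonzero contribution is now positive at $N\theta$ for large $N$. If $\beta^*=0$, the contributions cannot sum to $-c_0$. If $\beta^*\ne0$, then $\beta^*\in\Gamma_\sigma$, so at least one contribution is nonzero and they cannot sum to zero. Both cases contradict (3). ∎

## 4 Applications to Permanent Maximization

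### 4.1 The number of exponential constraints

**Problem 1.** *How many exponential cones does a relaxation of the permanent need, when it may also use LMIs and power cones of subexponential total size?*

Existing lower bounds address different questions.

- Saunderson [Sau19] gives obstructions to representations by products of cones with short chains of faces, including exponential cones. These do not apply in the presence of a large semidefinite block.
- Ye and Xie [YX21] bound the number of second-order constraints needed to approximate a single exponential cone on a bounded range.
- Superpolynomial bounds on semidefinite size were proved in [LRS15]. Exponential bounds are now known for constraint satisfaction, perfect matching and stable set problems [KL26, OAI26, PP26]. They concern purely semidefinite formulations of combinatorial problems.

To our knowledge, no earlier result gives a tradeoff between exponential cones and semidefinite size for the permanent.

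**Solution.** We apply Proposition 4 to a random permutation. Counting the permutations that respect a balanced split of the rows is an idea from lower bounds for monotone computation of the permanent; see Jerrum and Snir [JS82].

**Theorem 5.** *Let $n\ge7$. If a relaxation of the $n\times n$ permanent, with any $c>0$, has a representation of type $(m,p,k,D)$, then*

$$m+3p+3k+D\ \ge\ \Big(1-\frac{k+D}{n^2}\Big)N_n .$$

*Proof.* We may assume that the representation is as in Lemma 1. Fix an identity (3) for every $\sigma$, and draw $\sigma$ uniformly at random.

Let $\delta\in H$, let $V\subseteq\mathbb R$, and put $Y=\{i\mid\delta_i\in V\}$. If $\delta\in H_\sigma$, then $\sigma(Y)$ is the fixed set $\{j\mid\bar\delta_j\in V\}$. So for every union $Y$ of level sets of the row coordinates of $\delta$,

$$\Pr[\delta\in H_\sigma]\le\binom n{|Y|}^{-1}.\tag{5}$$

**Dense exponents.** If $\delta$ is dense, some union $Y$ of its level sets has $n/3\le|Y|\le2n/3$. Indeed, if a level set has at least $n/3$ elements, take that one. Otherwise add level sets until their union first reaches size $n/3$.

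By (5), $\Pr[\delta\in H_\sigma]\le1/N_n$. We have $\Gamma_\sigma\subseteq H_\sigma\cap(E_0\cup\bigcup_lE_l)$, and therefore

$$\Pr[\Gamma_\sigma\text{ has a dense element}]\le\frac{m+3p+3k+D}{N_n}.\tag{6}$$

**Sparse exponents.** Form the following list of pairs $(\delta,Y)$, which does not depend on $\sigma$.

- Consider each of the $k$ small cones for which $E_l=\{\beta,\beta'\}$ consists of two sparse vectors. List $\delta=\beta-\beta'$ with $Y=\{i\mid\delta_i\ne\psi(\beta)-\psi(\beta')\}$.
- Consider each cone counted by $D$, and each sparse $\beta\in E_l$. List $\delta=\beta$ with $Y=X(\beta)$.

There are at most $k+D$ pairs. In each pair, $Y$ is a union of level sets of $\delta$, and $|Y|<2n/3$.

Suppose that $\Gamma_\sigma$ has no dense element, and let $T_l$ be critical. By Proposition 3, $K_l$ is not one of the $p$ power cones. If it is one of the $k$ small cones, then both elements of $E_l$ are exponents of $T_l$. In that case its pair has $\delta\in H_\sigma$ and $Y=Y(T_l)$. If it is counted by $D$, then $Y(T_l)$ is contained in the union of the sets $X(\beta)$ over the exponents $\beta\in H_\sigma$ of $T_l$. Proposition 4 thus gives

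$$\sum_{(\delta,Y)}|Y|\cdot\mathbf 1[\delta\in H_\sigma]\ \ge\ n.\tag{7}$$

For $0\le j<2n/3$ we have $\binom nj\ge nj$. This is immediate for $j\le2$. For larger $j$ we have $3\le j\le n-3$, so $\binom nj\ge\binom n3\ge2n^2/3$, using $n\ge7$.

By (5), each summand in (7) therefore has expectation at most $1/n$. By Markov's inequality, (7) holds with probability at most $(k+D)/n^2$. Every $\sigma$ satisfies either (7) or the event in (6), so

$$\frac{k+D}{n^2}+\frac{m+3p+3k+D}{N_n}\ge1.\qquad∎$$

For maximization one represents a surrogate objective, and then restricts $M$ to the given convex set. The next result covers both the primal and the dual way of doing this.

**Corollary 6.** *Let $n\ge7$. Let $F:\mathbb R^{n\times n}_+\to\mathbb R\cup\{-\infty\}$ satisfy*

$$\log\mathrm{perm}(M)-C\le F(M)\le\log\mathrm{perm}(M)+C\qquad\text{for all }M\ge0,$$

*where $C$ is finite. Suppose that one of the following holds:*

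- *(a) the hypograph of $F$ has a representation of type $(m,p,k,D)$;*
- *(b) $F(M)=\inf\{\langle M,Z\rangle+\eta\mid(Z,\eta)\in\mathcal T\}$, where $\mathcal T$ has a representation of type $(m,p,k,D)$.*

*If $k+D<n^2$, then $m+3p\ge N_n/n^2-4n^2$.*

*Proof.* The set $S=\{M\ge0\mid F(M)\ge-C\}$ is a relaxation with $c=e^{-2C}$. In case (a) it is an affine slice of the hypograph.

In case (b), the set $\mathcal T$ is nonempty, and we apply Lemma 1 to it. A matrix $M\ge0$ belongs to $S$ if and only if there are $b\in K^\star$ and $\mu\ge0$ with

$$\langle M,Z\rangle+\eta+C=\langle b,\mathcal A(Z,\eta,y)\rangle+\mu\qquad\text{for all }(Z,\eta,y)\in L.$$

These are affine equations in $(M,b,\mu)$, and $K^\star$ is linearly isomorphic to a product of the same type as $K$. The inequalities $M\ge0$ and $\mu\ge0$ add $n^2+1$ to the size.

In either case, Theorem 5 gives $m+3p+3k+D+n^2+1\ge N_n/n^2$. Finally, $3k+D\le3(n^2-1)$. ∎

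**Example.** The program in [CS13, Proposition 7] is based on case (b). It takes $F=\log\mathrm{cap}$ and

$$\mathcal T=\Big\{(Z,\eta)\ \Big|\ \exists x,z\in\mathbb R^n:\ \sum_jx_j=0,\ \ \eta=\sum_iz_i,\ \ Z_{ij}\ge e^{x_j-z_i-1}\text{ for all }i,j\Big\}.$$

Its $n^2$ exponential constraints are thus exactly the minimum among formulations by exponential, power and semidefinite cones of size $2^{o(n)}$, for all large $n$. This remains so however poor an approximation factor is accepted.

### 4.2 An almost optimal semidefinite formulation

**Problem 2.** *What is the least order of an LMI that represents $S_{\rm cap}$?*

By (2), $S_{\rm cap}$ is a slice of one of the arithmetic–geometric mean cones of [CS16]. For rational exponents, such cones are known to have finite second-order representations [Ave19, NT20]. The direct construction treats each of the $n!$ permutations separately.

**Solution.** We use mediated sets [Rez89, MW20], with points shared among permutations as in dynamic programming over subsets. A single Gram matrix then has to pay only for the points, and not for the more numerous midpoint relations among them.

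**Theorem 7.** *For $n\ge7$, the set $S_{\rm cap}$ has a representation of type $(m,0,0,0)$ with $m\le3n^2N_n$. Every such representation has $m\ge N_n$.*

*Proof.* The lower bound is Theorem 5.

**The exponents.** Let $r=\lceil n/3\rceil$. Partition the rows into ordered blocks $I_1,I_2,I_3$, with $|I_2|=|I_3|$ and all sizes between $2$ and $r$. For $n=3q$, $3q+1$ and $3q+2$, use the sizes $(q,q,q)$, $(q+1,q,q)$ and $(q,q+1,q+1)$, respectively.

For nonempty $I,J\subseteq[n]$ of equal size, define $v_{I,J}\in H$ by

$$\langle v_{I,J},t\rangle=\frac1{|I|}\Big(\sum_{i\in I}t_i+\sum_{j\in J}\bar t_j\Big).$$

We use three families of convex combinations.

- **(A)** Let $I$ be an initial segment of a block, of size $e\ge2$ and with last element $i$. For $|J|=e$ and $j\in J$,
$$v_{I,J}=\tfrac{e-1}e\,v_{I\setminus\{i\},J\setminus\{j\}}+\tfrac1e\,v_{ij}.$$
- **(B)** For $|J|=|I_1|$, with complements taken in $[n]$,
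$$0=\tfrac{|I_1|}n\,v_{I_1,J}+\tfrac{n-|I_1|}n\,v_{I_1^c,J^c}.$$
- **(C)** For $|J|=|I_1|$ and each partition of $J^c$ into equal parts $J_2,J_3$,
$$v_{I_1^c,J^c}=\tfrac12v_{I_2,J_2}+\tfrac12v_{I_3,J_3}.$$

Let $E$ consist of $e+1$ equally spaced points on each segment in (A), and $n+1$ equally spaced points on each segment in (B), endpoints included. Then $E$ contains $0$, all the $v_{ij}$, and all three points of each relation (C).

For $1\le e\le r$ we have $\binom n{e-1}/\binom ne\le\frac{n+2}{2n+1}\le\frac35$. Hence $\sum_{e\le r}\binom ne\le\frac52N_n$, and

$$|E|\le\Big(\tfrac{15}2r(r+1)+n+1\Big)N_n .$$

Since $r\le(n+2)/3$ and $n^2\le2N_n$, this gives $|E|+n^2\le3n^2N_n$.

**Certificates for permutations.** Let $\Sigma$ be the cone of sums of squares of linear combinations of the functions $e^{\langle\beta,t\rangle/2}$ on $H$, for $\beta\in E$. It is invariant under translations of $t$.

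Take equally spaced points $\beta^{(0)},\dots,\beta^{(e)}$ in $E$, and put $y_i=e^{\langle\beta^{(i)},t\rangle}$. Then

$$y_{i-1}-2y_i+y_{i+1}=(\sqrt{y_{i-1}}-\sqrt{y_{i+1}})^2\in\Sigma,$$

and consequently

$$\Big(1-\frac je\Big)y_0+\frac je\,y_e-y_j=\sum_{i=1}^{e-1}\frac{\min(i,j)\,(e-\max(i,j))}{e}\,(y_{i-1}-2y_i+y_{i+1})\in\Sigma .$$

So for each relation $\beta=(1-\lambda)\beta'+\lambda\beta''$ in (A), (B) or (C),

$$(1-\lambda)e^{\langle\beta',t\rangle}+\lambda e^{\langle\beta'',t\rangle}-e^{\langle\beta,t\rangle}\in\Sigma .$$

Given $\sigma$, apply (B), then (C), then (A) repeatedly, always with column sets equal to the images of the row sets under $\sigma$. Adding the results with the corresponding positive weights gives

$$\frac1n\sum_ie^{\langle v_{i\sigma(i)},t\rangle}-1\in\Sigma .\tag{8}$$

**The representation.** We claim that $M\ge0$ belongs to $S_{\rm cap}$ if and only if

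$$f_M(t):=\tfrac1n\langle M,Z(t)\rangle-1\in\Sigma .$$

If $f_M\in\Sigma$, then $f_M\ge0$, and $\mathrm{cap}(M)\ge1$ by (2).

Conversely, let $\mathrm{cap}(M)\ge1$, and let $P$ attain the maximum in (2). Write $P$ as a convex combination of permutation matrices, with positive weights $\lambda_\sigma$. On the support of $P$ put $\rho_{ij}=M_{ij}/P_{ij}>0$, and let $\gamma_\sigma=(\prod_i\rho_{i\sigma(i)})^{1/n}$.

Translate (8) by the vector of $H$ with row coordinates $\log(\rho_{i\sigma(i)}/\gamma_\sigma)$ and zero column coordinates. Multiply by $\lambda_\sigma\gamma_\sigma$ and sum over $\sigma$. This gives

$$\frac1n\sum_{P_{ij}>0}M_{ij}e^{\langle v_{ij},t\rangle}-\sum_\sigma\lambda_\sigma\gamma_\sigma\in\Sigma .$$

Moreover,

$$\sum_\sigma\lambda_\sigma\gamma_\sigma\ge\prod_\sigma\gamma_\sigma^{\lambda_\sigma}=\mathrm{cap}(M)^{1/n}\ge1 .$$

The functions $1$ and $e^{\langle v_{ij},t\rangle}$ belong to $\Sigma$. Adding nonnegative multiples of them yields $f_M\in\Sigma$, which proves the claim.

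The condition $f_M\in\Sigma$ asks for a positive semidefinite Gram matrix of order $|E|$ that satisfies affine equations together with $M$. The inequalities $M\ge0$ add $n^2$ to the order. ∎

Theorems 5 and 7, together with the representation in Section 3.1, establish all the entries of Table 1.

### 4.3 Other cones

Theorem 5 applies to log-sum-exp, log-determinant, von Neumann entropy and quantum relative entropy cones, to hyperbolicity cones, and to any cone designed for the purpose, as long as it is tame. If such cones have total dimension less than $n^2$, then the semidefinite part of any relaxation built from them and an LMI has order at least $N_n/n^2-n^2$.

This threshold is optimal up to one dimension. The tame closed convex cone

$$\{(M,\eta)\mid M\ge0,\ 0\le\eta\le\mathrm{cap}(M)^{1/n}\}$$

has dimension $n^2+1$, and it represents $S_{\rm cap}$ with no LMI at all.

## 5 Discussion

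Among formulations of subexponential size that are valid on all nonnegative matrices, the CGP of Chandrasekaran and Shah has the least possible number of exponential constraints. Below $n^2$ such constraints, the semidefinite order required is $N_n$ up to a polynomial factor. In that sense, the first $n^2-1$ exponential cones bring only a polynomial saving, and the last one brings an exponential saving.

Three questions remain. First, our limit argument is not effective. It would be useful to know how the optimal size grows with the range of the entries, when the formulation only has to be valid on that range. Second, we do not know whether a bounded piece of $S_{\rm cap}$ with nonempty interior, containing part of its curved boundary, has an exact semidefinite representation of polynomial size. Third, the construction in Section 3.2 uses little beyond scaling symmetry. It may give similar thresholds for matrices with a prescribed sparsity pattern and for other geometric programs with variable coefficients.
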